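# What a Learning Rate Can and Cannot Do: Limits of Parameter-Free Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Many parameter-free versions of AdaGrad and Adam keep the update direction and replace the tuned learning rate by a formula. We determine how much any such formula can achieve in stochastic convex optimization. For AdaGrad and both cases of the Adam++ update, we construct one smooth convex problem in dimension $d$, with bounded stochastic gradients, on which every learning-rate rule needs $(1/\epsilon)^{2^{\Omega(d)}}$ iterations to reach accuracy $\epsilon$. The rule may see the current gradient, adapt the momentum, and even know the minimizer. SGD solves the same problem in $O(\epsilon^{-2})$ iterations. The doubly exponential growth is tight: an exponential warm-up schedule needs only $(1/\epsilon)^{2^{O(d)}}$ iterations, with no assumption on the trajectory. For a class containing Adam, AMSGrad and Prodigy, we also show that, with a small stabilizer and exact gradients, no learning rates can minimize a certain convex function without moving exponentially far from the initial point.

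## 1 Introduction

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) and Adam (Kingma and Ba, 2015) rescale each coordinate of the gradient automatically, but they leave one scalar to the user: the learning rate. Parameter-free methods try to compute this scalar from the run itself.

For stochastic gradient descent (SGD), this works. Ivgi et al. (2023) set the learning rate from the distance traveled, and proved that a cautious version of their rule keeps the iterates bounded and converges at a nearly optimal rate. D-Adaptation (Defazio and Mishchenko, 2023) and Prodigy (Mishchenko and Defazio, 2024) attach related rules to Adam, without guarantees for the Adam versions.

Tao et al. (2024) pursue the idea in its simplest form. Their AdaGrad++ and Adam++ change essentially only the learning rate. Their bounds give the rate $\tilde O(1/\sqrt T)$ provided that the iterates stay within $O(\|x_0-x^*\|)$ of a minimizer $x^*$. They suggest that a more cautious learning rate would enforce this condition, as it does for SGD.

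This raises a question about the whole approach: *is there any learning-rate rule under which an entry-wise adaptive method is efficient on convex problems?* The counterexamples in Table 1 do not answer it, because each concerns particular learning rates. In one dimension, for instance, a rule can simply cancel the preconditioner.

**Table 1.** Negative results for adaptive methods on convex problems.

| | Method | Learning rates covered | Setting |
|---|---|---|---|
| Reddi et al. (2018) | Adam | prescribed schedules | one dimension |
| Orabona and Pál (2018) | AdaGrad | fixed | adversarial losses |
| Ou and Wang (2026) | AdaGrad | fixed | one dimension |
| Besançon and Le (2026) | AdaGrad | fixed and large | unbounded gradients |
| This work | AdaGrad, Adam and variants | all nonnegative rules | fixed problem, bounded gradients |

We answer the question in the negative and determine the optimal complexity.

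- **No rule is efficient.** For AdaGrad and both cases of Adam++, a single smooth convex problem defeats all learning-rate rules for $(1/\epsilon)^{2^{\Omega(d)}}$ iterations (Theorem 3.1). Dimension $O(\log\log T)$ suffices to keep the error constant for $T$ iterations.
- **A warm-up schedule matches this bound.** An explicit increasing schedule converges at rate $\tilde O(T^{-5^{-d}/4})$ without projection or bounded iterates (Theorem 3.2). The best convergence exponent over all rules is therefore $2^{-\Theta(d)}$.
- **Adam cannot be both stable and convergent.** With exact gradients and a small stabilizer, every sequence of learning rates either fails to minimize a certain convex function or travels exponentially far (Theorem 4.2). This gives an exponential lower bound for a distribution over just two convex losses.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis, and $\|z\|_H^2=\langle z,Hz\rangle$. The $i$-th diagonal entry of $H_t$ is $H_{t,i}$. Squares, roots and maxima of vectors are entry-wise. The notation $\tilde O$ hides logarithmic factors.

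## 2 Review of existing methods and preview of the results

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with minimum value $f^*$, starting from $x_0$. At $x_t$, an oracle returns a fresh sample $g_t$. Its distribution depends only on $x_t$, and its mean lies in $\partial f(x_t)$. Let $\mathcal P(d,G,D)$ be the class of such problems with $\|g_t\|\le G$ and a minimizer satisfying $\|x^*-x_0\|\le D$. On this class, SGD has expected error at most $GD/\sqrt T$.

The methods of Tao et al. (2024) have the form

$$m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\qquad H_t=\delta I+\operatorname{diag}(s_t),\qquad x_{t+1}=x_t-\eta_tH_t^{-1}m_t. \tag{2.1}$$

Here $\delta>0$ is the stabilizer, $m_{-1}=v_{-1}=0$, and $s_t$ is one of the following.

- **Case 1:** $s_t=(\sum_{j\le t}g_j^2)^{1/2}$.
- **Case 2:** $s_t=((t+1)\max_{j\le t}v_j)^{1/2}$, where $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $0\le\beta_2<1$.

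Put $\nu=1$ in Case 1 and $\nu=\sqrt{1-\beta_2}$ in Case 2. AdaGrad is Case 1 without momentum. AdaGrad++ and Adam++ use $\eta_t=\max\{\eta_{t-1},\|x_t-x_0\|/\sqrt d\}$. We allow far more general choices.

**Definition 2.1.** A *learning-rate rule* chooses $\eta_t\ge0$ and $\beta_{1t}\in[0,1]$ after $g_t$ is drawn. It may be randomized. It may depend on the history, the horizon, $f$, $x^*$ and the distribution of the oracle, but not on future samples. After $T$ iterations it may output any point in the affine hull of $x_0,\dots,x_T$.

This covers schedules, distance-based rules, Polyak steps and line searches, with any averaging of the iterates.

**Preview of the results.** In our hard problems, coordinates come in pairs. Noise in direction $(1,-1)$ enlarges $H_t$ on a pair, which also slows motion in direction $(1,1)$. A useful gradient calls for a decrease in pair $k$ and a much smaller increase in pair $k+1$. Because pair $k+1$ has seen no noise yet, the preconditioner magnifies this side effect.

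The ratio of the two movements does not depend on $\eta_t$. The error is therefore passed to the next pair, where the slope is smaller and useful gradients are rarer. Each transfer raises the waiting time to a fixed power greater than one. The upper bound shows that each coordinate can cause such a slowdown only once.

## 3 AdaGrad and Adam++: the best possible learning rate

### 3.1 Lower Bound

**Theorem 3.1.** Consider either case of (2.1), with any $\delta>0$. Let $d\ge5$, $K=\lfloor(d-3)/2\rfloor$, and

$$0<\epsilon\le\epsilon_0:=2^{-200}\Big(\frac{\nu}{1+\delta/G}\Big)^{14}.$$

There is a problem in $\mathcal P(d,G,D)$, with $(G/D)$-Lipschitz gradient, that has the following property. For every learning-rate rule and every

$$T\le\frac1{200}\Big(\frac1{16\epsilon}\Big)^{(15/14)^K},$$

with probability at least $0.99$, all points $x$ in the affine hull of $x_0,\dots,x_T$ satisfy $f(x)-f^*\ge\epsilon GD$.

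The problem is chosen before the rule. For fixed $d$, every rule has worst-case error $\Omega(T^{-(14/15)^K})$, which excludes the rate $\tilde O(1/\sqrt T)$ for all $d\ge25$. No bound of the form $\operatorname{poly}(d)\,T^{-\alpha}$ with a fixed $\alpha>0$ is possible. Separate learning rates for a few blocks of coordinates do not help, since the problem can be placed inside the largest block.

The theorem does not contradict the bounds of Tao et al. (2024), which contain $\max_t\|x_t-x^*\|$. It shows that no change of learning rate can turn them into unconditional guarantees at the same rate.

### 3.2 Algorithm

It is not evident that any rule has finite worst-case complexity on $\mathcal P(d,G,D)$. Algorithm 1 gives one. Its learning rate grows geometrically from $\rho T^{-1/2}$ to $\rho T^{-1/4}$, where $\rho$ is an arbitrary unit of length. Steps 2–4 only select the averaging weights.

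> **Algorithm 1: Exponential warm-up**
>
> **Input:** $x_0$, $T$, $\rho>0$, $\delta$, and a nonincreasing sequence $0\le\beta_{1t}\le\beta_1<1$.
>
> 1. Let $q_t=T^{t/(4T)}$. For $t=0,\dots,T-1$, run (2.1) with $\eta_t=\rho q_t/\sqrt T$.
> 2. Let $\bar H=\max_iH_{T-1,i}$. Coordinate $i$ *enters* at the first $t<T$ with $H_{t,i}\ge\bar H/q_t^2$. Relabel so that coordinates $1,\dots,n$ enter at times $t_1\le\dots\le t_n$ and the others never enter. Set $t_0=0$ and $t_{n+1}=T$.
> 3. Let $\Pi_j=\prod_{i=1}^jq_{t_i}$. Choose $j\in\{0,\dots,n\}$ to maximize $\Gamma_j=(q_{t_{j+1}}-q_{t_j})/\Pi_j^4$.
> 4. Output the average $\bar x$ of $x_t$ over $t_j\le t<t_{j+1}$, with weights proportional to $\eta_t/\prod_{i\le j}H_{t,i}$.

The algorithm uses neither $G$ nor $D$, and its schedule does not depend on $d$.

### 3.3 Convergence Guarantee

**Theorem 3.2.** Let $f$ be convex, $\|g_t\|\le G$, $0<\delta\le G$ and $T\ge2^{4\cdot5^d}$. In either case of (2.1), for every $u\in\mathbb R^d$, Algorithm 1 satisfies

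$$\mathbb Ef(\bar x)-f(u)\le(d+14)\,G\rho\Big(A+\frac{\|u-x_0\|}{\rho}\Big)^2\frac{\ln T}{T^{5^{-d}/4}},\qquad A=\frac{\sqrt{d\ln(1+TG^2/\delta^2)}}{\nu(1-\beta_1)}.$$

No quantity on the right depends on the trajectory. Together, the two theorems determine the complexity of the best rule.

**Corollary 3.3.** Fix a case of (2.1), $\beta_2$ and $\delta/G\in(0,1]$. Let $T^*(\epsilon,d)$ be the least $T$ for which some learning-rate rule has expected error at most $\epsilon GD$ on all of $\mathcal P(d,G,D)$. For $d\ge5$ and $\epsilon\le\epsilon_0/2$,

$$\frac12\Big(\frac{15}{14}\Big)^{\lfloor(d-3)/2\rfloor}\le\frac{\ln T^*(\epsilon,d)}{\ln(1/\epsilon)}\le C\,d\,5^d,$$

where $C$ depends only on $\delta/G$ and $\nu$. Thus $T^*(\epsilon,d)=(1/\epsilon)^{2^{\Theta(d)}}$.

## 4 Adam: instability under every learning rate

Ordinary Adam forgets old gradients, so it needs a separate argument. That argument also shows that the obstruction persists with exact gradients.

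### 4.1 Algorithms

**Definition 4.1.** A method is *Adam-type with constant $B$* if

$$x_{t+1,i}=x_{t,i}-\eta_t\,\frac{\sum_{j\le t}\omega_{tj}\,g_{j,i}}{\delta_t+N_t(|g_{0,i}|,\dots,|g_{t,i}|)},$$

where $\eta_t\ge0$, $0<\delta_t\le\delta$, and $(\omega_{tj})_j$ is a probability vector. The function $N_t$ must be nondecreasing in each argument, positively homogeneous of degree one, and satisfy

$$N_t(1,\dots,1)\le1,\qquad \sum_j\omega_{tj}z_j\le B\,N_t(z)\quad\text{for all }z\ge0. \tag{4.1}$$

Subject to these conditions, $\eta_t,\delta_t,\omega_t$ and $N_t$ are arbitrary.

Condition (4.1) forces $B\ge1$. For Adam with nonincreasing $\beta_{1t}\le\beta_1<\sqrt{\beta_2}$, the normalized momentum weights obey $\omega_{tj}\le\beta_1^{t-j}$. The Cauchy–Schwarz inequality then gives (4.1) with

$$B=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.$$

The same constant works for the following methods, all without weight decay.

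- RMSProp, AMSGrad and bias-corrected Adam.
- Case 2 of Adam++, with or without the maximum. Divide $H_t$ and $\eta_t$ by $\sqrt{t+1}$.
- D-Adapted Adam with a constant schedule. Its momentum weights carry nondecreasing distance estimates $\hat d_j$, so still $\omega_{tj}\le\beta_1^{t-j}$.
- The Adam version of Prodigy. Here $\omega_{tj}\le\beta_1^{t-j}\hat d_j/\hat d_t$ and $N_t(z)^2=(1-\beta_2)\sum_j\beta_2^{t-j}(\hat d_jz_j/\hat d_t)^2$.

### 4.2 Lower Bound

**Theorem 4.2.** Consider either the Adam-type methods with constant $B$, or Case 1 of (2.1) with $B:=1$. Let $d\ge7$, $0<\epsilon\le2^{-40}B^{-6}$ and $\delta/G\le2^{-40}B^{-6}d^{-12}$. Put

$$n=\Big\lfloor\frac{d-3}4\Big\rfloor,\qquad M=\min\Big\{\Big(\frac1{16\epsilon}\Big)^{(7/6)^n},\ \frac G{2\delta}\Big\}^{n/6}.$$

Each statement below holds for a problem in $\mathcal P(d,G,D)$ that does not depend on the learning rates.

**(a) Instability.** There is a piecewise linear $f$ with a deterministic oracle such that, for all learning rates and all $t$,

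$$f(x_t)-f^*\le\epsilon GD\quad\Longrightarrow\quad\|x_t-x_0\|_\infty\ge MD/8.$$

**(b) Two convex losses.** There is a distribution over two convex $G$-Lipschitz losses with a common minimizer such that, with probability at least $0.99$, $f(x_t)-f^*\ge\epsilon GD$ for all $t\le M$. This holds even if the learning rates are chosen after seeing all samples.

**(c) Averaged outputs.** There is a problem on which, for every rule that does not see future samples, with probability at least $0.99$, $f-f^*\ge\epsilon GD$ on the affine hull of $\{x_t:t\le M\}$.

Part (a) rules out the stability property assumed by Tao et al. (2024) for any choice of learning rates that also reaches the target accuracy. Parts (b) and (c) exclude every iteration bound polynomial in $d$, $1/\epsilon$ and $G/\delta$. As $\delta\to0$, the lower bound becomes doubly exponential in $d$. For AMSGrad with fixed $\delta$, the dependence on $d$ is at most singly exponential (Remark D.1).

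## 5 Conclusion

A scalar learning rate suffices to make SGD parameter-free, but it cannot make entry-wise adaptive methods efficient on all convex problems. For the updates behind AdaGrad++ and Adam++, the best rule has complexity $(1/\epsilon)^{2^{\Theta(d)}}$. An efficient worst-case guarantee therefore requires a smaller problem class or a change to the update, such as projection or dual averaging.

# Appendix

## A Related Work

**Convergence of adaptive methods.** The classical analysis of the AdaGrad update assumes a bounded domain, while its dual-averaging form does not (Duchi et al., 2011). The D-Adapted AdaGrad of Defazio and Mishchenko (2023) uses dual averaging, so it is not of the form (2.1). Fang et al. (2020) stabilize mirror descent by mixing in the initial point. For deterministic smooth objectives, Traoré and Pauwels (2021) and Liu et al. (2023) analyze AdaGrad without projection.

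**Negative results.** Besides the works in Table 1, Kovalev (2026) proves lower bounds for SGD and AdaGrad-Norm with unbounded gradients. Two earlier examples do hold for arbitrary step sizes. Karimireddy et al. (2019) show that sign descent can fail on a function built from the directions $(1,1)$ and $(1,-1)$, and our pairs borrow this device. Wilson et al. (2017) show that full-batch adaptive methods can generalize badly when the dimension exceeds the sample size. In Theorem 4.2(b), the sample size is exponential in the dimension.

**Techniques.** Revealing coordinates through rare gradients follows the probabilistic zero-chains of Arjevani et al. (2023). Their obstruction is a lack of information, whereas ours applies to rules that know the problem. The smoothing is due to Nesterov (2005). Appendix D uses variable-metric weights in the manner of Combettes and Vũ (2013), and treats momentum by summation by parts as in Alacaoglu et al. (2020).

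## B The common construction

**Normalization.** In Appendices C and E we take $x_0=0$ and $G=D=2$. For general values, replace $f$ by $\frac{GD}4f(2(\cdot-x_0)/D)$ and multiply the oracle by $G/2$. A run on the new problem corresponds to a run on the old one with stabilizer $2\delta/G$ and rescaled learning rates. Put $\gamma_0=16\epsilon$, so that the required gap is $\gamma_0/4$.

Let $2K+3\le d$. For $0\le k\le K$, *pair $k$* consists of coordinates $2k+1$ and $2k+2$. Put

$$a_k=e_{2k+1}+e_{2k+2},\qquad b_k=e_{2k+1}-e_{2k+2}.$$

Given $1>r_0\ge\dots\ge r_{K-1}>0$, define $\gamma_{k+1}=r_k\gamma_k$ and $R_k=\sum_{i=k}^{K-1}r_i$. Introduce the affine functions

$$y_0(x)=\gamma_0(1+\langle a_0,x\rangle),\qquad y_k(x)=\gamma_k\langle a_k,x\rangle\quad(k\ge1).$$

For a parameter $\chi\in\{0,1\}$ and $k<K$, let

$$\ell_k=y_k-r_ky_{k+1}-\chi\sum_{i=k+1}^{K-1}r_iy_{i+1},\qquad \Phi_k=y_k+r_ky_{k+1}.$$

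Also let $\ell_K=\Phi_K=y_K$. All these functions vanish at $x^*=e_d-a_0/2$, and $\|x^*\|\le2$. The objectives will be built from the $\ell_k$, and the $\Phi_k$ will serve as potentials.

**Lemma B.1.** If $\Phi_k(x)>0$ and $R_k\le1/2$, then $\max_{j\ge k}\ell_j(x)\ge(1-2R_k)\Phi_k(x)$.

*Proof.* The case $k=K$ is immediate. Otherwise, let $j\ge k$ maximize $y_j(x)$. Then $y_j\ge\Phi_k/(1+r_k)>0$ and $\ell_j\ge(1-R_k)y_j$. Finally, $(1-R_k)/(1+r_k)\ge1-2R_k$. ∎

## C Proof of Theorem 3.1

Take $\chi=0$ and $r_k=\gamma_k^{1/14}$, so that $\gamma_K=\gamma_0^{(15/14)^K}$. The assumption on $\epsilon$ gives

$$r_0\le\min\Big\{2^{-14},\frac{\nu}{1+\delta}\Big\}. \tag{C.1}$$

Hence $r_{k+1}\le r_k/2$, $\sum_kr_k\le2r_0$, $\sum_kR_k\le4r_0$ and $\sum_k\gamma_k\le2\gamma_0$.

**Step 1: the objective.** Let $J=\{0,\dots,K,*\}$ and $\ell_*(x)=\frac{\gamma_0}2(1-\langle e_d,x\rangle)$. Set $\mu_k=\gamma_k/16$ and $\mu_*=\gamma_0/2$. Define

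$$f(x)=\max\Big\{\sum_{j\in J}\Big(\pi_j\ell_j(x)-\frac{\mu_j}2\pi_j^2\Big):\ \pi\ge0,\ \sum_{j\in J}\pi_j\le1\Big\},$$

and let $\pi(x)$ be the maximizer. By Lemma F.1, $f$ is convex and $\nabla f=\sum_j\pi_j\nabla\ell_j$. Since $\|\nabla\ell_k\|^2\le4\gamma_k^2$, the gradient has Lipschitz constant at most $129\gamma_0\le1$.

We have $f\ge0=f(x^*)$. Choosing $\pi_*=1$ shows that

$$f(x)\ge\gamma_0/4\quad\text{whenever }\langle e_d,x\rangle=0. \tag{C.2}$$

It therefore suffices to keep all iterates in this hyperplane.

The optimality conditions give $\pi_j=(\ell_j-\lambda)_+/\mu_j$ for some $\lambda\ge0$. Since $\pi_i\le1$, we have $\lambda\ge\ell_i-\mu_i$ for every $i$. For $0\le k\le K+1$, put

$$c_k=\gamma_0-\sum_{i<k}(2R_i\gamma_0+\mu_i).$$

This sequence decreases, and $c_{K+1}\ge\gamma_0(1-8r_0-1/8)>\gamma_0/2$.

If $\Phi_k(x)\ge c_k$, Lemma B.1 gives $\lambda\ge(1-2R_k)c_k-\mu_k\ge c_{k+1}$. Thus, for every $j\in J$,

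$$\Phi_k(x)\ge c_k\ \text{ and }\ \pi_j(x)>0\quad\Longrightarrow\quad\ell_j(x)>c_{k+1}. \tag{C.3}$$

**Step 2: the oracle.** Let $p_k=r_k^{11}$ for $k<K$, $p_K=\gamma_K$, and $p_*=1/2$. Let $k(x)$ be the largest $k\in\{0,\dots,K\}$ with $\pi_k(x)>0$, or $0$ if there is none. At $x$, the oracle returns one of the following.

- For each $j\in J$, with probability $p_j\pi_j(x)$, the vector $\nabla\ell_j/p_j$. Call this a *$j$-signal*.
- With the remaining probability, which is at least $1/2$, the vector $\pm b_{k(x)}$ with a uniform sign. Call this a *$k(x)$-noise*.

The oracle is unbiased. For $k<K$, a $k$-signal equals $r_k^3a_k-r_k^5a_{k+1}$. A $K$-signal equals $a_K$, and a $*$-signal equals $-\gamma_0e_d$. All outputs have norm at most $2$.

Every output has equal absolute values on the two coordinates of each pair. So $H_t$ has a single value $h_{t,k}$ on pair $k$, and

$$\langle a_k,H_t^{-1}g_j\rangle=\langle a_k,g_j\rangle/h_{t,k}. \tag{C.4}$$

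In particular, noise contributes nothing to the movement of any $y_k$.

Define the *level* $k_t=\max_{j\le t}k(x_j)$. It is known before $g_t$ is drawn. Since $\ell_k(0)=0$ for $k\ge1$, we have $k_0=0$.

**Step 3: noise outnumbers signal.** Fix $k<K$ and write $r=r_k$. Among the indices $j\le t$ with $k_j\le k$, let $X_t$ count the $k$-signals and $Y_t$ the $k$-noises. Put $\Lambda=1/(4r)\ge e$. We claim that

$$W_t=\Lambda^{X_t}\exp(-r^{10}Y_t)$$

is a supermartingale with $W_{-1}=1$.

It can increase only if $k_t\le k$ and $\pi_k(x_t)>0$. In that case $k(x_t)=k$, so a $k$-signal has probability at most $r^{11}$ and a $k$-noise has probability at least $1/2$. The conditional mean of $W_t/W_{t-1}$ is then at most

$$1+r^{11}\Lambda-\tfrac12(1-e^{-r^{10}})\le1+\tfrac14r^{10}-\tfrac14r^{10}=1.$$

By Ville's inequality, $W_t<\Lambda/e$ for all $t$, except with probability $e/\Lambda\le11r$. When $X_t\ge1$, this gives

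$$r^{10}Y_t>1+(X_t-1)\ln\Lambda\ge X_t. \tag{C.5}$$

Let $\mathcal E$ be the event that (C.5) holds for all $k<K$ and all $t$ with $X_t\ge1$, and that no $K$-signal occurs before time $T$. Its complement has probability at most $22r_0+T\gamma_K<0.01$. From now on we work on $\mathcal E$.

**Step 4: the potential cannot decrease.** We show that, for $t<T$,

$$\Phi_{k_t}(x_{t+1})\ge\Phi_{k_t}(x_t). \tag{C.6}$$

Write $k=k_t$. The step $x_{t+1}-x_t$ is a nonnegative combination of the vectors $-H_t^{-1}g_j$ with $j\le t$, so it is enough to check each of them.

By (C.4), only $(k-1)$-signals and $k$-signals affect $\Phi_k$, and the former increase it. If no $k$-signal has occurred, we are done. This includes the case $k=K$.

Otherwise $k<K$ and $X_t\ge1$. With $r=r_k$, a $k$-signal $g$ satisfies

$$\langle\nabla\Phi_k,-H_t^{-1}g\rangle=\frac{2\gamma_k^2}{p_k}\Big(\frac{r^4}{h_{t,k+1}}-\frac1{h_{t,k}}\Big). \tag{C.7}$$

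So far, only $k$-signals have touched pair $k+1$, with entries of size $r^5$.

- In Case 1, $h_{t,k+1}\le(1+\delta)\sqrt{X_t}$. By (C.5), $h_{t,k}\ge\sqrt{Y_t}\ge r^{-5}\sqrt{X_t}$.
- In Case 2, (C.5) gives $t+1\ge Y_t\ge r^{-10}$. Hence $h_{t,k+1}\le\delta+r^5\sqrt{t+1}\le(1+\delta)r^5\sqrt{t+1}$. A $k$-noise has occurred, so $h_{t,k}\ge\nu\sqrt{t+1}$.

In both cases, (C.1) gives $h_{t,k+1}/h_{t,k}\le(1+\delta)r^5/\nu\le r^4$. Thus (C.7) is nonnegative, which proves (C.6).

**Step 5: induction.** We claim that $\Phi_{k_t}(x_t)\ge c_{k_t}$ for all $t\le T$. At $t=0$, both sides equal $\gamma_0$.

Suppose the claim holds at time $t$, and write $k=k_t$. By (C.6), $\Phi_k(x_{t+1})\ge c_k$, which settles the case $k_{t+1}=k$.

If $k'=k_{t+1}>k$, then $\pi_{k'}(x_{t+1})>0$. By (C.3), $\ell_{k'}(x_{t+1})>c_{k+1}\ge c_{k'}$. The gradients $g_0,\dots,g_t$ are nonpositive on every pair $j>k$, so $y_j(x_{t+1})\ge0$ for those pairs. Hence $\Phi_{k'}(x_{t+1})\ge\ell_{k'}(x_{t+1})$, and the claim follows.

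Finally, suppose $\langle e_d,x_t\rangle=0$. Then $\ell_*(x_t)=\gamma_0/2<c_{k_t+1}$, so (C.3) forces $\pi_*(x_t)=0$. By induction, no $*$-signal occurs and the last coordinate never moves. Inequality (C.2) completes the proof. ∎

## D Proof of Theorem 3.2 and Corollary 3.3

By rescaling, assume $x_0=0$ and $G=\rho=1$. In both cases, $H_{t,i}$ is nondecreasing in $t$, and for $t<T$,

$$\nu^2\Big(\delta^2+\sum_{l\le t}g_{l,i}^2\Big)\le H_{t,i}^2\le4T. \tag{D.1}$$

In Case 2, the lower bound follows from $\max_{l\le t}v_{l,i}\ge\nu^2\max_{l\le t}g_{l,i}^2$. Put $U=A+\|u\|$. Note that $U\ge1/(1-\beta_1)$ and $\|m_t\|\le1$.

**Step 1: path length.** The weight of $g_l$ in $m_t$ is at most $\beta_1^{t-l}$, and $\|H_t^{-1}g_l\|\le\|H_l^{-1}g_l\|$. By Cauchy–Schwarz, (D.1) and Lemma F.3,

$$\sum_{t<T}\|H_t^{-1}m_t\|\le\frac1{1-\beta_1}\sum_{l<T}\|H_l^{-1}g_l\|\le A\sqrt T.$$

Since the learning rate increases, for every $t\le T$,

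$$\sum_{l<t}\|x_{l+1}-x_l\|\le Aq_t,\qquad\|x_t-u\|\le Uq_t. \tag{D.2}$$

Using $\eta_t\le T^{-1/4}$ and $q_T=T^{1/4}$, we also obtain

$$\sum_{t<T}\eta_t^2\|m_t\|_{H_t^{-1}}^2=\sum_{t<T}\eta_t\langle m_t,x_t-x_{t+1}\rangle\le A. \tag{D.3}$$

**Step 2: noise and momentum.** Let $\bar g_t\in\partial f(x_t)$ be the conditional mean of $g_t$. Define

$$Z_l=\sum_{t<l}\eta_t\langle\bar g_t-m_t,x_t-u\rangle,\qquad Z^*=\max_{l\le T}|Z_l|.$$

Split $\bar g_t-m_t$ into $\bar g_t-g_t$ and $g_t-m_t$.

The first part gives a martingale. Its increments have conditional variance at most $\eta_t^2U^2q_t^2\le U^2$. By Doob's inequality, its expected maximum in absolute value is at most $2U\sqrt T$.

For the second part, use $g_t-m_t=\frac{\beta_{1t}}{1-\beta_{1t}}(m_t-m_{t-1})$. Put $\alpha_t=\eta_t\beta_{1t}/(1-\beta_{1t})$ and $z_t=\alpha_t(x_t-u)$. Summation by parts gives

$$\Big|\sum_{t<l}\langle m_t-m_{t-1},z_t\rangle\Big|\le\max_{t<T}\|z_t\|+\sum_{t<T-1}\|z_{t+1}-z_t\|.$$

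The sequence $\alpha_t$ is a product of two nonnegative monotone sequences, bounded by $T^{-1/4}$ and $1/(1-\beta_1)$. So it is at most $\bar\alpha=T^{-1/4}/(1-\beta_1)$ and has total variation at most $2\bar\alpha$. By (D.2), the right side is at most $4\bar\alpha Uq_T\le4U^2$. Hence

$$\mathbb EZ^*\le6U^2\sqrt T. \tag{D.4}$$

**Step 3: a long window exists.** Let $\Gamma=\max_j\Gamma_j$. Since $q_{t_j}\le\Pi_j^4$, we have $q_{t_{j+1}}\le(1+\Gamma)\Pi_j^4$ for $0\le j\le n$. Induction gives $q_{t_{j+1}}\le(1+\Gamma)^{5^j}$, because $1+4\sum_{i<j}5^i=5^j$.

Taking $j=n\le d$ yields $T^{1/4}\le(1+\Gamma)^{5^d}$. By the assumption on $T$,

$$\Gamma\ge T^{5^{-d}/4}-1\ge\tfrac12T^{5^{-d}/4}. \tag{D.5}$$

In particular, the selected window is nonempty.

**Step 4: progress in that window.** Let $j$ be the selected index, and write $a=t_j$ and $b=t_{j+1}$. For $a\le t<b$, put

$$w_t=\prod_{i\le j}\frac{H_{a,i}}{H_{t,i}},\qquad V_t=\|x_t-u\|_{H_t}^2.$$

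The weights are nonincreasing, with $w_a=1$. For $i\le j$, we have $\bar H/q_{t_i}^2\le H_{a,i}\le H_{t,i}\le\bar H$. Thus $w_t\ge\Pi_j^{-2}$.

The update gives

$$\|x_{t+1}-u\|_{H_t}^2=V_t-2\eta_t\langle m_t,x_t-u\rangle+\eta_t^2\|m_t\|^2_{H_t^{-1}}. \tag{D.6}$$

The ratio $w_t/w_{t+1}$ is at least $1$, and at least $H_{t+1,i}/H_{t,i}$ for each $i\le j$. Therefore, for $a\le t<b-1$,

$$w_{t+1}V_{t+1}\le w_t\|x_{t+1}-u\|_{H_t}^2+U^2q_{b-1}^2\sum_{i>j}(H_{t+1,i}-H_{t,i}).$$

No coordinate $i>j$ has entered by time $b-1$, so $H_{b-1,i}<\bar H/q_{b-1}^2$. The last terms therefore sum to at most $dU^2\bar H\le2dU^2\sqrt T$. Also, $V_a\le2U^2q_a^2\sqrt T$.

Multiply (D.6) by $w_t$, sum over the window, and apply (D.3). This gives

$$\sum_{t=a}^{b-1}w_t\eta_t\langle m_t,x_t-u\rangle\le(d+2)U^2q_a^2\sqrt T.$$

Since the weights are nonincreasing and lie in $(0,1]$, summation by parts gives $\sum_{t=a}^{b-1}w_t(Z_{t+1}-Z_t)\le2Z^*$. This holds on every sample path, so the randomness of the window causes no difficulty. By convexity,

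$$\sum_{t=a}^{b-1}w_t\eta_t\big(f(x_t)-f(u)\big)\le q_a^2\big((d+2)U^2\sqrt T+2Z^*\big).$$

On the other hand, $q_1-1\le(\ln T)/(2T)$, so

$$\sum_{t=a}^{b-1}w_t\eta_t\ge\frac{q_b-q_a}{\Pi_j^2\sqrt T\,(q_1-1)}\ge\frac{2\sqrt T\,(q_b-q_a)}{\Pi_j^2\ln T}.$$

Jensen's inequality and $q_a\le\Pi_j$ now give

$$f(\bar x)-f(u)\le\frac{\ln T}{2\Gamma}\Big((d+2)U^2+\frac{2Z^*}{\sqrt T}\Big).$$

Insert (D.5), take expectations, and use (D.4). ∎

**Proof of Corollary 3.3.** Apply Theorem 3.1 with accuracy $2\epsilon$. It gives $T^*>\frac1{200}(32\epsilon)^{-(15/14)^K}$, which implies the lower bound because $\epsilon\le2^{-201}$.

For the upper bound, take $\rho=D$ and $\beta_1=0$, and put $\theta=5^{-d}/8$. Theorem 3.2 bounds the error by $C_1GD\,d^2(\ln T)^2T^{-2\theta}$, where $C_1\ge1$ depends only on $\delta/G$ and $\nu$. Since $\ln T\le(2/\theta)T^{\theta/2}$, it suffices to take

$$T=\Big\lceil\Big(\frac{4C_1d^2}{\theta^2\epsilon}\Big)^{1/\theta}\Big\rceil.$$

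This exceeds $2^{4\cdot5^d}$, and its logarithm is at most $Cd\,5^d\ln(1/\epsilon)$. ∎

**Remark D.1.** AMSGrad uses $H_t=\delta I+\operatorname{diag}(\max_{j\le t}v_j)^{1/2}$. For $\delta\le G$, multiplying both $H_t$ and $\eta_t$ by $\sqrt T$ leaves the iterates unchanged and makes (D.1) hold. Run Step 4 on the window $[0,T)$ with all $d$ coordinates in the product. Then $w_t\ge(1+G/\delta)^{-d}$, and with $\rho=D$ the error is $\tilde O\big(GD\,d^2(1+G/\delta)^dT^{-1/4}\big)$.

## E Proof of Theorem 4.2

Take $\chi=1$ for Adam-type methods and $\chi=0$ for Case 1. In Case 1, absorb the total momentum weight into $\eta_t$. Both updates then have the form

$$x_{t+1}=x_t-\eta_tH_t^{-1}\sum_{j\le t}\omega_{tj}g_j,$$

with a probability vector $\omega_t$.

Let $K=2n$ and $r_k=\max\{\gamma_k,\delta\}^{1/6}$. In normalized units, the assumptions give $\gamma_0^{1/6}\le1/(64B)$ and $\delta^{1/6}\le1/(64BK^2)$. Thus $r_k\le1/(64B)$ and $\gamma_k^{1/6}\le2^{-k}/64$. Consequently,

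$$\sum_kR_k=\sum_{i<K}(i+1)r_i\le\tfrac4{64}+K^2\delta^{1/6}<\tfrac14.$$

The numbers $c_k=\gamma_0(1-2\sum_{i<k}R_i)$ are therefore at least $\gamma_0/2$.

By induction, $\max\{\gamma_k,\delta\}\le\max\{\gamma_0^{(7/6)^k},\delta\}$. Hence

$$\gamma_0/\gamma_K\ge r_n^{-n}\ge M. \tag{E.1}$$

Define

$$\phi(x)=\max\Big\{0,\ \max_{k<K}\big(\ell_k(x)+|\langle b_k,x\rangle|\big)\Big\}.$$

This function is convex, and $\phi\ge0=\phi(x^*)$. The oracle returns the gradient of any active affine piece. Call $\nabla\ell_k\pm b_k$ a *$k$-gradient*. Its norm is at most $2$.

All gradients are nonpositive on pair $K$, so $y_K(x_t)$ is nondecreasing. Let $t^*\le\infty$ be the first time at which $y_K(x_t)\ge\gamma_0/2$.

**Claim.** For every choice of learning rates, $\phi(x_t)\ge\gamma_0/2$ for all $t<t^*$.

Let $k_t$ be the largest $k$ such that a $k$-gradient occurs among $g_0,\dots,g_t$. We prove the claim by induction, together with $\Phi_{k_t}(x_t)\ge c_{k_t}$. At $t=0$, we have $k_0=0$ and $\phi=\Phi_0=\gamma_0$.

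Suppose both statements hold through time $t$. Then none of $g_0,\dots,g_t$ is zero. Write $k=k_t$, $r=r_k$ and $\gamma=\gamma_k$.

**Step 1: the potential cannot decrease.** On pair $k$, a $k$-gradient has entries $\gamma+1$ and $\gamma-1$, in some order. Every other gradient so far has two equal nonpositive entries there.

Let $h^-\le h^+$ be the two entries of $H_t$ on pair $k$. Monotonicity and homogeneity give $h^+\le\frac{1+\gamma}{1-\gamma}h^-$. So every $k$-gradient $g$ satisfies

$$\langle a_k,H_t^{-1}g\rangle\le\frac{1+\gamma}{h^-}-\frac{1-\gamma}{h^+}\le\frac{4\gamma}{h^-}.$$

On pair $k+1$, every gradient so far has equal entries, either $0$ or $-r^2\gamma$. For $k$-gradients they equal $-r^2\gamma$. Let $h'$ be the common value of $H_t$ on this pair.

If $\chi=1$, every gradient of index below $k$ has entries $-r_{k-1}\gamma\le-r\gamma$ on pair $k$. Let $\omega$ be the total weight that $\omega_t$ gives to $k$-gradients. Adding the contributions yields

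$$\Phi_k(x_{t+1})-\Phi_k(x_t)\ge\frac{\eta_t\gamma^2}{h^-}\Big(-4\omega+\chi(1-\omega)r+2\omega r^4\frac{h^-}{h'}\Big). \tag{E.2}$$

The right side is nonnegative whenever $h'/h^-\le r^4/2$. There are three situations.

- *Case 1.* A $k$-gradient has occurred, so $h^-\ge1/2$. At each step, the entries on pair $k+1$ are at most $2\gamma$ times those on pair $k$ in absolute value. Hence $h'/h^-\le2\delta+2\gamma\le4r^6\le r^4/2$.
- *Adam-type, with $\omega>r/8$.* By (4.1), $h^-\ge\omega/(2B)\ge r/(16B)$ and $h'\le\delta+\gamma\le2r^6$. Hence $h'/h^-\le32Br^5\le r^4/2$.
- *Adam-type, with $\omega\le r/8$.* Then $\chi(1-\omega)r\ge r/2\ge4\omega$, so the right side of (E.2) is nonnegative directly.

Thus $\Phi_k(x_{t+1})\ge c_k$.

**Step 2: closing the induction.** Suppose $t+1<t^*$. By Lemma B.1, some $j\ge k$ satisfies $\ell_j(x_{t+1})\ge c_{k+1}\ge\gamma_0/2$. The definition of $t^*$ excludes $j=K$. Therefore $\phi(x_{t+1})\ge c_{k+1}$.

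It remains to treat the case $k'=k_{t+1}>k$. On every pair $j>k$, the gradients $g_0,\dots,g_t$ have equal nonpositive entries. So $\langle b_j,x_{t+1}\rangle=0$ and $y_j(x_{t+1})\ge0$ for all $j>k$. It follows that

$$\Phi_{k'}(x_{t+1})\ge\ell_{k'}(x_{t+1})=\phi(x_{t+1})\ge c_{k+1}\ge c_{k'}.$$

This proves the claim.

**Part (a).** Take $f=\phi$. If $\phi(x_t)\le\gamma_0/4$, then $t\ge t^*$. By (E.1), $\langle a_K,x_t\rangle\ge M/2$. Hence $\|x_t\|_\infty\ge M/4=MD/8$.

**Part (b).** Sample the loss $|\langle a_K,x\rangle|$ with probability $\gamma_K$, and $\phi$ otherwise. Both losses vanish at $x^*$, and

$$f=(1-\gamma_K)\phi+|y_K|.$$

With probability at least $1-M\gamma_K\ge1-\gamma_0\ge0.99$, the first $\lfloor M\rfloor$ samples all equal $\phi$. On this event, for all learning rates and all $t\le M$, either $\phi(x_t)$ or $y_K(x_t)$ is at least $\gamma_0/2$. Thus $f(x_t)\ge\gamma_0/4$.

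**Part (c).** Let $\ell_*=\frac{\gamma_0}4(1-\langle e_d,x\rangle)$ and $f=\max\{\phi,y_K,\ell_*\}$, so that $f\ge0=f(x^*)$. The oracle selects an active affine piece. If that piece is $y_K$, it returns $a_K$ with probability $\gamma_K$ and $0$ otherwise. For any other piece, it returns the gradient.

With probability at least $0.99$, the vector $a_K$ is not returned in the first $\lfloor M\rfloor$ steps. Work on this event. Before $t^*$, the claim shows inductively that only pieces of $\phi$ are active. From $t^*$ on, $y_K$ stays at least $\gamma_0/2$, so $\ell_*=\gamma_0/4$ remains inactive.

The last coordinate therefore stays zero. Hence $f\ge\ell_*=\gamma_0/4$ on the affine hull of the iterates. ∎

## F Auxiliary lemmas

**Lemma F.1** (a special case of Nesterov, 2005, Theorem 1). Let $\ell_j$ be finitely many affine functions, let $\mu_j>0$, and let $Q$ be a nonempty compact convex set. Then

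$$f(x)=\max_{\pi\in Q}\sum_j\Big(\pi_j\ell_j(x)-\frac{\mu_j}2\pi_j^2\Big)$$

is convex and differentiable. Its gradient is $\sum_j\pi_j(x)\nabla\ell_j$, where $\pi(x)$ is the unique maximizer. The gradient has Lipschitz constant at most $\sum_j\|\nabla\ell_j\|^2/\mu_j$.

**Lemma F.2** (Ville's and Doob's inequalities). A nonnegative supermartingale started at $1$ ever reaches $c>0$ with probability at most $1/c$. A square-integrable martingale $(S_t)$ satisfies $\mathbb E\max_{t\le T}|S_t|\le2(\mathbb ES_T^2)^{1/2}$.

**Lemma F.3.** If $0<z_0\le\dots\le z_T$, then $\sum_{t=1}^T(z_t-z_{t-1})/z_t\le\ln(z_T/z_0)$.

*Proof.* Sum the inequalities $1-z_{t-1}/z_t\le\ln(z_t/z_{t-1})$. ∎

## G Limitations

The bases of the exponentials in Corollary 3.3 do not match, and the numerical constants are far from optimized. The results are worst-case statements and do not predict behavior on typical training problems.

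The lower bounds concern nonnegative learning rates and gradients queried at the iterates. They do not cover projection, weight decay or dual averaging. For Adam without the maximum we prove only a lower bound, and it requires a small stabilizer.
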